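\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proj}{\mathrm{Pr}}

\begin{document}
\title{Projected Solutions for Generalized Nash Games with Constraints Given on the Boundary: A Dimension Criterion and a Sharp Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Projected solutions are designed for games in which feasible sets leave the choice sets. Call a player exterior if the choice set is a convex body whose interior is never met by the feasible set. Such a player always ends on the boundary of that body. Nevertheless, the existence theorems of Sultana and Valecha for non-ordered preferences require the constraint maps to be continuous with non-empty convex values at all profiles. In their finite-dimensional Euclidean setting, we determine when it is enough to require this at boundary profiles. All such games with a given digraph of constraint dependencies have a projected solution if and only if the digraph has no directed cycle of exterior players of one and the same dimension. In particular, if each constraint may depend on all rivals but not on the player's own choice, the condition is that the exterior players have pairwise distinct dimensions. When exterior players have dimension at least two, we also bound the number of projected solutions from below, using determinants and permanents of degree matrices of the constraints. Every such constraint map can be deformed, respecting the digraph, into one for which suitable preferences attain the bound.
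\end{abstract}

\section{Introduction}
In a generalized Nash equilibrium problem (GNEP), the options of each player are restricted by the choices of the others. The model goes back to Arrow-Debreu \cite{debreu}, and Shafer-Sonnenschein \cite{shafer} extended it to non-ordered preferences, which need not be complete or transitive. Let $\Lambda=\{1,\dots,N\}$ be the set of players. Player $i$ has a non-empty closed convex choice set $X_i\subseteq\R^{n_i}$, and we write $X=\prod_{i\in\Lambda}X_i\subseteq\R^n$. This player also has a constraint map $K_i:X\rightrightarrows\R^{n_i}$ and a preference map $P_i:\R^n\rightrightarrows\R^{n_i}$. We put $K=\prod_{i\in\Lambda}K_i$ and denote the Euclidean projection onto $X$ by $\Proj_X$. A point $\tilde x\in X$ is a \emph{projected solution} of $\Gamma=(X_i,K_i,P_i)_{i\in\Lambda}$ if some $\tilde y\in\R^n$ satisfies
\begin{equation}\label{sol}
\tilde x=\Proj_X(\tilde y),\qquad \tilde y\in K(\tilde x),\qquad P_i(\tilde y)\cap K_i(\tilde x)=\emptyset\quad\text{for all }i\in\Lambda .
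\end{equation}

Aussel-Sultana-Vetrivel \cite{aussel} introduced this notion for games with objective functions, in order to treat models where $K_i(x)$ can miss $X_i$. Further existence results are due to Cotrina-Z\'u\~niga \cite{zuniga}, Bueno-Cotrina \cite{bueno}, Castellani-Giuli-Latini \cite{castellani} and Calder\'on-Cotrina \cite{calderon}. They relax the regularity and convexity of the objectives or the compactness of $X$. Sultana-Valecha \cite{SV} formulated \eqref{sol} for non-ordered preferences and proved two existence theorems for it. To our knowledge, all these theorems need $K$ to have non-empty values on the whole of $X$.

This hypothesis deserves a second look in the very situation for which projected solutions were invented. If $K_i(x)$ never meets the interior of $X_i$, then $\tilde x_i\in\partial X_i$ at every projected solution. The values of $K$ at profiles with $x_i\in\inte X_i$ have no effect on the solution set. They may well be empty: the bilinear constraint $\langle z_i,x_j\rangle\geq2$, $\|z_i\|\leq 3$ is continuous for $x_j$ on the unit sphere and infeasible for $x_j$ near the origin. Can the hypotheses on $K$ be confined to the boundary profiles?

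In this article we show that the answer depends on the dimensions of the players. Let $J$ be a set of players whose choice sets are convex bodies and whose feasible sets avoid the interiors of these bodies. Let a digraph $G$ record which choices may enter which constraints. We impose the hypotheses of \cite{SV} on $K$ only at profiles with $x_i\in\partial X_i$ for all $i\in J$, and prove the following.
\begin{itemize}
\item All these games have a projected solution if and only if $G$ has no directed cycle of players in $J$ of equal dimension (Theorem \ref{criterion}). The preferences may depend on all variables, whatever $G$ is. The case $J=\emptyset$ contains \cite[Theorems 4.1 and 4.2]{SV}.
\item If $n_i\geq2$ for $i\in J$, there are at least $\mu(K)$ projected solutions (Theorem \ref{lower}). The integer $\mu(K)$ is explicit, does not depend on the preferences, and can be arbitrarily large.
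\item Under the same restriction, any $K$ can be deformed, respecting $G$, so that suitable preferences give exactly $\mu(K)$ projected solutions (Theorem \ref{sharp}). Thus no invariant of such deformations gives a better bound.
\end{itemize}

The topological tools behind the lower bound are classical \cite{jiang}. The Nielsen number on tori was found by Brooks et al.\ \cite{brooks}, and Lefschetz numbers on products of spheres appear, for example, in \cite{llibre}. When all players belong to $J$ and have dimension one, our criterion amounts to Robert's theorem on acyclic Boolean networks \cite{robert}. We pass from preferences to continuous maps by selections, in the manner of Gale and Mas-Colell \cite{gale} and Yannelis-Prabhakar \cite{yannelis}. The sharpness result is modelled on Wecken's theorem that the Nielsen number is attained on compact manifolds of dimension at least three (see \cite{jiang}). It does not follow from that theorem, because Wecken's homotopy may make every coordinate depend on every variable. Lemmas \ref{realize} and \ref{normal} provide the construction that respects $G$.

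\section{Preliminaries}
We write $\co C$ for the convex hull of $C$, and u.s.c.\ and l.s.c.\ for upper and lower semi-continuous. A multi-valued map is closed if its graph is closed.

Fix a set $J\subseteq\Lambda$ of \emph{exterior players}. Throughout, $X_i$ is compact with non-empty interior for $i\in J$. The other choice sets may be unbounded. After translations, we assume that $0\in\inte X_i$ for $i\in J$ and $0\in X_i$ for $i\notin J$. For $i\in J$ let $\gamma_i(z)=\inf\{t>0\,|\,z\in tX_i\}$ be the gauge of $X_i$. Put
\[
J_d=\{i\in J\,|\,n_i=d\},\qquad
Z_i=\begin{cases}\partial X_i,&i\in J,\\ X_i,&i\notin J,\end{cases}
\qquad Z=\prod_{i\in\Lambda}Z_i .
\]
Let $G$ be a digraph on $\Lambda$ and let $G(i)=\{j\,|\,j\to i\text{ is an arc}\}$. Loops are allowed and count as directed cycles.

We call $K$ \emph{admissible for $G$} if for each $i\in\Lambda$:
\begin{itemize}
\item[(K1)] $K_i:Z\rightrightarrows\R^{n_i}$ is closed and l.s.c., its values are non-empty and convex, and $K_i(Z)$ is bounded;
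\item[(K2)] if $i\in J$, then $K_i(x)\cap\inte X_i=\emptyset$ for all $x$;
\item[(K3)] $K_i(x)$ depends only on the coordinates $x_j$ with $j\in G(i)$.
\end{itemize}
If $K$ is extended to $X$ in any way that preserves (K2), with empty values allowed, every projected solution lies in $Z$. We therefore regard $K$ as a map on $Z$ and seek $\tilde x$ in $Z$. The set of feasible points
\[
F=\{y\in\R^n\,|\,\Proj_X(y)\in Z,\ y\in K(\Proj_X(y))\}
\]
is compact. We call the game $\Gamma$ \emph{admissible for $G$} if $K$ is admissible and, for each $i\in\Lambda$:
\begin{itemize}
\item[(P)] the restriction of $P_i$ to $F$ is l.s.c., and for $y\in F$ the set $P_i(y)$ is open and $y_i\notin\co P_i(y)$.
\end{itemize}
The hypotheses on preferences in each of \cite[Theorems 4.1 and 4.2]{SV} imply (P). It also holds for preferences given by continuous objective functions that are quasi-concave in the player's own variable.

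We use the following standard facts without further comment. Part (b) comes from the closed graph theorem and Berge's maximum theorem.
\begin{lemma}[see \cite{aliprantis}]\leavevmode
\begin{itemize}
\item[(a)] The projection onto a non-empty closed convex set is non-expansive and has closed convex fibres. The map $\Proj_X$ acts player by player.
\item[(b)] Under (K1), the map $K_i$ is u.s.c.\ with compact values, and $x\mapsto\Proj_{K_i(x)}(z)$ is continuous for every $z\in\R^{n_i}$.
\end{itemize}
\end{lemma}

\subsection{Tools Required for Fixed Point Reformulation}
Let $s$ be a continuous self-map of a compact connected triangulable space $Y$. We denote its fixed point set by $\Fix s$, its Lefschetz number by $L(s)$ and its Nielsen number by $\mathcal N(s)$. Two fixed points are \emph{equivalent} if they are joined by a path $c$ that is homotopic to $s\circ c$ with fixed end points.

\begin{theorem}[see \cite{jiang}]\label{nielsen}\leavevmode
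\begin{itemize}
\item[(a)] The set $\Fix s$ has at least $\mathcal N(s)$ equivalence classes.
\item[(b)] $L$ and $\mathcal N$ are homotopy invariants. If $\rho:Y\to M$ is a deformation retraction onto a triangulable subspace, then $s$ and $\rho\circ s|_M$ have the same $L$ and the same $\mathcal N$.
\item[(c)] (Jiang) Suppose every element of $\pi_1(Y)$ is the track of the base point under a homotopy from the identity to itself. Then $\mathcal N(s)=0$ if $L(s)=0$. Otherwise $\mathcal N(s)$ is the order of the cokernel of $1-s_*$ on $H_1(Y;\mathbb Z)$.
\item[(d)] (Lefschetz-Hopf) If $\Fix s\subseteq U\subseteq Y\subseteq\R^p$ with $U$ open in $\R^p$, then $\deg(\mathrm{id}-s,U,0)=L(s)$.
\end{itemize}
\end{theorem}

The next lemma is Hopf's method of merging zeros; see \cite[Chapter 3, Section 6]{GP}.
\begin{lemma}\label{hopf}
Let $U\subseteq\R^p$, $p\geq2$, be open and connected, and let $w:U\to\R^p$ be continuous with a compact set of zeros. Then some continuous $v:U\to\R^p$ agrees with $w$ outside a compact subset of $U$ and has at most one zero. If $\deg(w,U,0)=0$, then $v$ can be chosen without zeros.
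\end{lemma}
\begin{proof}
Smoothing near the zeros and applying Sard's theorem, we may assume that there are finitely many zeros. As $U$ is connected, they lie in the interior of a smoothly embedded closed ball in $U$. On this ball, replace $w$ by the conical extension of its boundary values. If the degree is zero, Hopf's degree theorem gives a nowhere vanishing extension instead.
\end{proof}

Assume now that $J_1=\emptyset$. For $I\subseteq J$ put $M_I=\prod_{i\in I}\partial X_i$, and let $M=M_J$. This is a product of spheres of dimensions $m_i=n_i-1\geq1$, each oriented as a boundary. An empty product is a point.

Let $f:M\to M$ be continuous. For $i,j\in J_d$, let $a_{ij}$ be the degree of the map $x_j\mapsto f_i(x)$, the other coordinates being held fixed. By connectedness, their values do not matter. With $A_d=(a_{ij})_{i,j\in J_d}$, and with $\per$ denoting the permanent, define
\begin{equation}\label{lambda}
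\lambda_d=\begin{cases}\det(\mathrm{Id}-A_d),&d\text{ even},\\ \per(\mathrm{Id}+A_d),&d\text{ odd},\end{cases}
\qquad
\mu(f)=\begin{cases}|\lambda_2|,&\text{if }\lambda_d\neq0\text{ for all }d\geq 2,\\ 0,&\text{otherwise}.\end{cases}
\end{equation}
Here $\lambda_d=1$ if $J_d=\emptyset$.

\begin{lemma}\label{numbers}
We have $L(f)=\prod_{d\geq2}\lambda_d$ and $\mathcal N(f)=\mu(f)$.
\end{lemma}
\begin{proof}
Order $J$ so that each $J_d$ is an interval. Let $e_i\in H^{m_i}(M;\mathbb Q)$ be the pull-back of the orientation class of $\partial X_i$. The ordered products $e_S=\prod_{i\in S}e_i$, $S\subseteq J$, form a basis of $H^*(M;\mathbb Q)$. Moreover, $e_i^2=0$ and $e_ie_j=(-1)^{m_im_j}e_je_i$. For $i\in J_d$, restriction to the factors of $M$ gives
\[
f^*e_i=\sum_{j\in J_d}a_{ij}e_j+\big(\text{a combination of the }e_T\text{ with }|T|\geq2\big).
\]
Expand $f^*e_S=\prod_{i\in S}f^*e_i$. A term that uses some $e_T$ with $|T|\geq2$ has more than $|S|$ factors, so it does not contribute to the coefficient of $e_S$. This coefficient is therefore a product over $d$. Its $d$-th factor is the determinant ($d$ even) or the permanent ($d$ odd) of the principal submatrix $A_d[S\cap J_d]$. Summing with the signs $(-1)^{\deg e_S}$, we get
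\[
L(f)=\prod_{d\text{ even}}\Big(\sum_{T\subseteq J_d}(-1)^{|T|}\det A_d[T]\Big)\prod_{d\text{ odd}}\Big(\sum_{T\subseteq J_d}\per A_d[T]\Big)=\prod_{d\geq 2}\lambda_d .
\]
Next, $\pi_1(M)=H_1(M;\mathbb Z)=\mathbb Z^{J_2}$, and $f_*$ acts on this group by $A_2$. Rotations of the circle factors show that Theorem \ref{nielsen}(c) applies. If $\lambda_2\neq0$, the cokernel of $\mathrm{Id}-A_2$ has order $|\lambda_2|$.
\end{proof}

\section{Fixed Point Reformulation of Projected Solution for GNEP with Exterior Players}\label{reform}
In this section $J_1=\emptyset$ and $K$ is admissible for $G$. For $R>1$ put
\[
Y_i=\begin{cases}\{y_i\,|\,\tfrac12\leq\gamma_i(y_i)\leq R\},&i\in J,\\ \{y_i\,|\,\|y_i\|\leq R\},&i\notin J,\end{cases}
\qquad Y=\prod_{i\in\Lambda}Y_i ,
\]
and fix $R$ so large that $K(Z)\subseteq\inte Y$. The space $Y$ is compact, connected and triangulable. Define a continuous map $r:Y\to Z$ by
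\[
r_i(y)=\begin{cases}y_i/\gamma_i(y_i),&\text{if }i\in J\text{ and }\gamma_i(y_i)\leq1,\\ \Proj_{X_i}(y_i),&\text{otherwise}.\end{cases}
\]
By (K2), $r=\Proj_X$ on $K(Z)$. A \emph{selection} is a continuous map $s:Y\to Y$ such that $s(y)\in K(r(y))$ for all $y$. Every fixed point of a selection belongs to $F$.

Let $k_i(x)=\Proj_{K_i(x)}(0)$ and $k=(k_i)_{i\in\Lambda}$. We identify $M$ with the subset of $Y\cap Z$ on which the coordinates outside $J$ vanish. The map $\rho(y)=(y_i/\gamma_i(y_i))_{i\in J}$ is a deformation retraction of $Y$ onto $M$. Define
\[
f^K=\rho\circ k|_M:M\to M,\qquad \mu(K)=\mu(f^K).
\]
Thus $a_{ij}$ counts how many times the feasible set of player $i$ wraps around $X_i$ while $x_j$ runs over $\partial X_j$. By (K3), $a_{ij}=0$ unless $j\to i$ is an arc.

\begin{lemma}\label{invariant}
Every selection $s$ satisfies $\mathcal N(s)=\mu(K)$.
\end{lemma}
\begin{proof}
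Since $K$ has convex values, the linear homotopy from $s$ to $k\circ r$ stays in $Y$. As $r$ is the identity on $M$, Theorem \ref{nielsen}(b) gives $\mathcal N(s)=\mathcal N(f^K)$. Now apply Lemma \ref{numbers}.
\end{proof}

The next result confines the fixed points of some selection to a given neighbourhood of the solutions.

\begin{theorem}\label{selection}
Suppose $J_1=\emptyset$ and $\Gamma$ is admissible for $G$. Let $O\subseteq\R^n$ be an open set containing every $\tilde y$ that satisfies \eqref{sol} for some $\tilde x\in Z$. Then there is a selection $s$ with $\Fix s\subseteq O$.
\end{theorem}
\begin{proof}
For each $a\in F\setminus O$ choose a player $i=i(a)$ and a point $z_a\in P_i(a)\cap K_i(r(a))$. As $P_i(a)$ is open, $z_a$ is an interior point of a simplex with vertices in $P_i(a)$. By lower semi-continuity, $P_i(y)$ has points close to these vertices when $y\in F$ is close to $a$. Hence, for such $y$, the set $\co P_i(y)$ contains a fixed ball about $z_a$. The map $\sigma_a(y)=\Proj_{K_i(r(y))}(z_a)$ is continuous on $Y$ and $\sigma_a(a)=z_a$. So there is $\varepsilon_a>0$ such that
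\begin{equation}\label{local}
\sigma_a(y)\in\co P_{i(a)}(y)\quad\text{whenever } y\in F\text{ and }\|y-a\|<2\varepsilon_a .
\end{equation}

Cover the compact set $F\setminus O$ by finitely many of the open balls with centre $a$ and radius $\varepsilon_a$. Let $E_i$ be the set of the chosen centres with $i(a)=i$. Put
\[
\varphi_a(y)=\max\Big\{0,\,2-\frac{\|y-a\|}{\varepsilon_a}\Big\},\qquad
\psi_i(y)=\max\Big\{0,\,1-\sum_{a\in E_i}\varphi_a(y)\Big\},
\]
\[
s_i(y)=\frac{\psi_i(y)\,k_i(r(y))+\sum_{a\in E_i}\varphi_a(y)\,\sigma_a(y)}{\psi_i(y)+\sum_{a\in E_i}\varphi_a(y)} .
\]
The denominator is at least $1$, so $s$ is a selection. Suppose $s(y)=y$ and $y\notin O$. Then $y\in F\setminus O$, so $\varphi_a(y)\geq1$ for some $i$ and some $a\in E_i$. Thus $\psi_i(y)=0$, and \eqref{local} gives $y_i=s_i(y)\in\co P_i(y)$. This contradicts (P).
\end{proof}

\section{Existence and Number of Projected Solutions}
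We begin with the lower bound.

\begin{theorem}\label{lower}
Assume that:
\begin{itemize}
\item[(a)] $n_i\geq2$ for each $i\in J$;
\item[(b)] $\Gamma=(X_i,K_i,P_i)_{i\in\Lambda}$ is admissible for $G$.
\end{itemize}
Then $\Gamma$ has at least $\mu(K)$ distinct projected solutions.
\end{theorem}
\begin{proof}
We may assume that there are finitely many projected solutions $x^1,\dots,x^q$, where $q\geq0$. The set $C_l=K(x^l)\cap\Proj_X^{-1}(x^l)$ is compact and convex, and $r=x^l$ on it. Choose an open convex set $Q_l$ with $K(x^l)\subseteq Q_l\subseteq Y$. Since $K\circ r$ is u.s.c., there is an open convex set $O_l$ with
\[
C_l\subseteq O_l\subseteq Q_l\quad\text{and}\quad K(r(O_l))\subseteq Q_l .
\]
Theorem \ref{selection} gives a selection $s$ with $\Fix s\subseteq O_1\cup\dots\cup O_q$. If $c$ is the segment between two fixed points in $O_l$, then both $c$ and $s\circ c$ lie in the convex set $Q_l$. These fixed points are therefore equivalent. By Theorem \ref{nielsen}(a) and Lemma \ref{invariant}, we obtain $q\geq\mathcal N(s)=\mu(K)$.
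\end{proof}

We can now decide when the hypotheses at boundary profiles suffice for existence. Exterior players of dimension one are allowed here.

\begin{theorem}\label{criterion}
Let the sets $X_i$ be non-empty, closed and convex, and let them be compact with non-empty interior for $i\in J$. For any digraph $G$ on $\Lambda$, the following are equivalent:
\begin{itemize}
\item[(a)] every game on these choice sets that is admissible for $G$ has a projected solution;
\item[(b)] for each $d\geq1$, no directed cycle of $G$ has all its vertices in $J_d$.
\end{itemize}
If (b) fails, there is an admissible $K$ for which no choice of preferences yields a projected solution.
\end{theorem}
\begin{proof}
Assume (b), and suppose first that $J_1=\emptyset$. Each $J_d$ can be ordered so that $A_d$ is strictly triangular. Then $\lambda_d=1$ for all $d$, and Theorem \ref{lower} gives a projected solution.

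Now let $J_1\neq\emptyset$. For $i\in J_1$ and $x\in Z$, the interval $K_i(x)$ misses $\inte X_i$. Hence all its points project to the same end point $b_i(x)$ of $X_i$. The function $b_i(x)=\Proj_{X_i}(\Proj_{K_i(x)}(0))$ is continuous and takes at most two values. As $Z_j$ is connected for $j\notin J_1$, it depends only on the $x_j$ with $j\in J_1\cap G(i)$. By (b), the equations $\omega_i=b_i(\omega)$, $i\in J_1$, can be solved one after another.

For $i\in J_1$, replace $X_i$ by $\{\omega_i\}$ and remove $i$ from $J$. Call the new product of choice sets $X'$, and restrict $K$ accordingly. Let $y$ be a feasible point of the new game and $x=\Proj_{X'}(y)$. For $i\in J_1$ we have $y_i\in K_i(x)$, so $\Proj_{X_i}(y_i)=b_i(x)=\omega_i$. Thus $\Proj_X(y)=x$ and $y\in F$. It follows that the new game is admissible and that its projected solutions are projected solutions of $\Gamma$. It has one by the first case.

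Conversely, let $i_1\to\dots\to i_\ell\to i_1$ be a cycle in $J_d$. Put $\epsilon_{i_1}=-1$, and $\epsilon_i=1$ for the other vertices of the cycle. For a vertex $i$ with predecessor $j$ on the cycle, let
\[
K_i(x)=\{\epsilon_ix_j/\gamma_i(\epsilon_ix_j)\}\subseteq\partial X_i .
\]
For each remaining player let $K_i$ be a constant singleton in $Z_i$. This $K$ is admissible for $G$. At a projected solution, $\tilde x_i$ would be a positive multiple of $\epsilon_i\tilde x_j$ along the whole cycle. Then $\tilde x_{i_1}\neq0$ would be a positive multiple of $-\tilde x_{i_1}$, which is impossible.
\end{proof}

Taking for $G$ the complete digraph without loops, we obtain the answer for constraints of the usual form $K_i(x_{-i})$, where $x_{-i}=(x_j)_{j\neq i}$.

\begin{corollary}\label{distinct}
On choice sets as in Theorem \ref{criterion}, all games that satisfy (K1), (K2) and (P), and in which each $K_i$ depends only on $x_{-i}$, have a projected solution if and only if the dimensions $n_i$, $i\in J$, are pairwise distinct.
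\end{corollary}

\begin{example}
Let $J=\Lambda=\{1,2\}$ and let $X_1,X_2$ be unit balls. Consider
\[
K_i(x)=\{z_i\,|\,\langle z_i,\phi_i(x_{-i})\rangle\geq2,\ \|z_i\|\leq3\},
\]
where $\phi_i$ is a continuous map between the unit balls that sends unit vectors to unit vectors and $0$ to $0$. Then $K_i(x)\cap X_i=\emptyset$ on $X$, and $K$ is admissible. However, $K_i(x)=\emptyset$ for $x_{-i}$ near $0$, so the theorems of \cite{SV} do not apply.
\begin{itemize}
\item[(i)] Let $n_1=3$ and $n_2=4$, and write $x_2=(\alpha,\beta)\in\mathbb C^2$. Take $\phi_1(x_2)=(2\alpha\bar\beta,|\alpha|^2-|\beta|^2)$ and $\phi_2(x_1)=(x_1,0)$. By Corollary \ref{distinct}, a projected solution exists for all preferences satisfying (P). Here $K|_Z$ has no extension satisfying (K1) and (K2) on all of $X$. Indeed, the normalized point of least norm of such an extension of $K_1$ would extend the Hopf map $S^3\to S^2$ over the ball.
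\item[(ii)] Let $n_1=n_2$, $\phi_1(x_2)=x_2$ and $\phi_2(x_1)=-x_1$. A projected solution would satisfy both $\langle\tilde x_1,\tilde x_2\rangle>0$ and $\langle\tilde x_1,\tilde x_2\rangle<0$, so there is none.
\item[(iii)] Let $n_1=n_2=2$. In complex notation, take $\phi_1(x_2)=x_2^{\,p}$ and $\phi_2(x_1)=x_1^{\,q}$ with integers $p,q\geq1$. Then $\lambda_2=1-pq$. So there are at least $pq-1$ projected solutions for all preferences satisfying (P).
\end{itemize}
\end{example}

\section{Sharpness of the Lower Bound}
Throughout this section $J_1=\emptyset$. Two constraint maps are \emph{$G$-homotopic} if they are joined by a family $(K^t)_{t\in[0,1]}$ of maps admissible for $G$ such that $(t,x)\mapsto K^t(x)$ is closed and l.s.c.\ with bounded range. In that case the maps $f^{K^t}$ form a homotopy, so $\mu(K^t)$ is constant.

A continuous map $g:M_I\to M_I$ is a \emph{$G$-map} if each $g_i$ depends only on the $x_j$ with $j\in G(i)\cap I$. For instance, $f^K$ is a $G$-map. Homotopic $G$-maps are homotopic through $G$-maps: in the $i$-th component of a homotopy, freeze the variables outside $G(i)$.

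To a $G$-map $g:M\to M$ we associate the constraints
\[
H^g_i(x)=2g_i\big((x_j)_{j\in J}\big)-X_i\quad(i\in J),\qquad H^g_i(x)=\{0\}\quad(i\notin J).
\]
For $i\in J$ this is the reflection of $X_i$ in one of its boundary points.

\begin{lemma}\label{deform}
The map $H^g$ is admissible for $G$. If $K$ is admissible for $G$ and $g$ is homotopic to $f^K$, then $H^g$ is $G$-homotopic to $K$.
\end{lemma}
\begin{proof}
If $z\in X_i$ and $2g_i-z\in\inte X_i$, then the midpoint $g_i$ lies in $\inte X_i$, which is false. This proves (K2), while (K1) and (K3) are clear.

We deform $K$ in five steps. Shrink $K_i(x)$ linearly to $\{k_i(x)\}$. Contract the arguments $x_j$, $j\notin J$, to $0$. Move the resulting point radially to $\partial X_i$ if $i\in J$, and to $0$ otherwise. Follow a homotopy of $G$-maps from $f^K$ to $g$. Finally, for $i\in J$, pass through the sets $(1-t)g_i+tH^g_i$, which lie in $H^g_i$ because $g_i\in H^g_i$. Each step preserves (K1)--(K3).
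\end{proof}

For $\xi\in\partial X_i$, the subdifferential $\partial\gamma_i(\xi)$ is a non-empty compact subset of the normal cone of $X_i$ at $\xi$, and it is u.s.c.\ in $\xi$. We call $\xi$ \emph{smooth} if $\gamma_i$ is differentiable there. Smooth points exist, and for $n_i=2$ all but countably many boundary points are smooth.

Call an open subset $B$ of $\partial X_i$ \emph{small} if there is $t>0$ such that
\begin{equation}\label{small}
\xi+t\,\partial\gamma_i(\xi)\subseteq\inte(2\xi'-X_i)\quad\text{for all }\xi,\xi'\in B .
\end{equation}
Every smooth point $\xi_\circ$ has a small neighbourhood. Indeed, $\xi_\circ-t\nabla\gamma_i(\xi_\circ)\in\inte X_i$ for some $t>0$. By upper semi-continuity, $2\xi'-\xi-t\,\partial\gamma_i(\xi)\subseteq\inte X_i$ for all $\xi,\xi'$ near $\xi_\circ$.

Given $g:M_I\to M_I$, call a non-empty connected open set $V\subseteq M_I$ \emph{$g$-small} if $V\cup g(V)$ is contained in a product of small sets. The following lemma shows that non-ordered preferences can merge all the fixed points in such a set.

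\begin{lemma}\label{realize}
Let $\emptyset\neq I\subseteq J$ and let $g:M_I\to M_I$ be continuous. Suppose $\Fix g$ is covered by pairwise disjoint $g$-small sets $V_1,\dots,V_q$, where $q\geq0$. Consider the game among the players in $I$ with constraints $H_i(x)=2g_i(x)-X_i$. There is a continuous vector field $v$ on $\prod_{i\in I}\R^{n_i}$ such that, for the preferences
\begin{equation}\label{pref}
P_i(y)=\{z_i\,|\,\langle v_i(y),z_i-y_i\rangle>0\},
\end{equation}
\begin{itemize}
\item[(a)] there are at most $q$ projected solutions, and they lie in $V_1\cup\dots\cup V_q$;
\item[(b)] there is no projected solution if $q=1$ and $L(g)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
In this proof $X$, $Y$, $r$ and $\rho$ refer to the game among the players in $I$, and $H=\prod_{i\in I}H_i$. Put
\[
U_l=\{y\in\inte Y\,|\,r(y)\in V_l,\ y\in\inte H(r(y))\}.
\]
These sets are pairwise disjoint. They are open, since the last condition says that $2g(r(y))-y\in\inte X$.

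We claim that $U_l$ is connected. For $x\in V_l$, the fibre $U_l\cap r^{-1}(x)$ is the convex set $\inte H(x)\cap\Proj_X^{-1}(x)$. By \eqref{small} it contains the non-empty set
\[
\Phi(x)=\prod_{i\in I}\big(x_i+t_i\,\partial\gamma_i(x_i)\big),
\]
where the numbers $t_i>0$ do not depend on $x\in V_l$. Suppose $U_l$ is the disjoint union of non-empty open sets $U'$ and $U''$. Each fibre lies in one of them. So $\{x\in V_l\,|\,\Phi(x)\subseteq U'\}$ and $\{x\in V_l\,|\,\Phi(x)\subseteq U''\}$ partition $V_l$ into non-empty sets. Both are open because $\Phi$ is u.s.c. This contradicts the connectedness of $V_l$.

For $0<\tau<1$ put $s(y)=(1+\tau)g(r(y))$. As $(1-\tau)g(r(y))\in\inte X$, we have $s(y)\in\inte H(r(y))$. If $s(y)=y$ and $x=r(y)$, then
\[
\|x-g(x)\|=\|\Proj_X(y)-\Proj_X(g(x))\|\leq\tau\|g(x)\| .
\]
The function $\|x-g(x)\|$ is bounded away from zero on the compact set $M_I\setminus\bigcup_lV_l$. We can therefore fix $\tau$ so that $\Fix s\subseteq\bigcup_lU_l$. Each set $\Fix s\cap U_l$ is then compact.

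Apply Lemma \ref{hopf} to $w=s-\mathrm{id}$ on each $U_l$. We obtain a continuous field $v$ on $Y$ that equals $w$ outside $\bigcup_lU_l$ and has at most one zero in each $U_l$. Since $\rho\circ s|_{M_I}=g$, we have $L(s)=L(g)$. In case (b), Theorem \ref{nielsen}(d) thus gives $\deg(w,U_1,0)=0$, and we choose $v$ without zeros. Extend $v$ to the whole space by Tietze's theorem.

Let $(\tilde x,\tilde y)$ satisfy \eqref{sol} in this game. Then $\tilde y\in Y$, $r(\tilde y)=\tilde x$, and
\begin{equation}\label{vi}
\langle v(\tilde y),z-\tilde y\rangle\leq0\quad\text{for all }z\in H(\tilde x).
\end{equation}
If $\tilde y\notin\bigcup_lU_l$, the choice $z=s(\tilde y)$ gives $s(\tilde y)=\tilde y$, which is impossible. So $\tilde y\in U_l$ for some $l$. Then $\tilde x\in V_l$ and $\tilde y\in\inte H(\tilde x)$, and \eqref{vi} forces $v(\tilde y)=0$. Both assertions follow.
\end{proof}

It remains to gather the fixed points into few small sets without creating new dependencies. For players of dimension at least three one set is enough. The idea is to let each player influence at most one constraint at any given profile.

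\begin{lemma}\label{normal}
Let $\emptyset\neq I\subseteq J$, with $n_i\geq3$ for all $i\in I$. Every $G$-map $h:M_I\to M_I$ is homotopic to a $G$-map $g$ whose fixed points lie in a single $g$-small set.
\end{lemma}
\begin{proof}
Identify $\partial X_i$ homeomorphically with $\R^{m_i}\cup\{\infty\}$ so that $\infty$ is a smooth point. After rescaling, the neighbourhood $B_i=\{\|\xi\|>1\}\cup\{\infty\}$ is small. We write $*$ for a point all of whose coordinates are $\infty$.

Regard $h_i$ as a map on $M_{G(i)\cap I}$. Let $h_{ij}$ be its restriction to the $j$-th axis, that is, the sphere on which all coordinates other than $x_j$ equal $\infty$. The union of the axes is a subcomplex. By the homotopy extension property, we may deform $h_i$ so that $h_i(*)=\infty$ and:
\begin{itemize}
\item if $m_j<m_i$, then $h_{ij}\equiv\infty$;
\item if $m_j=m_i$, then $h_{ij}$ preserves the norm of $\R^{m_i}$.
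\end{itemize}
The first is possible because $\pi_{m_j}(S^{m_i})=0$. For the second, write $\R^{m_i}=\mathbb C\times\R^{m_i-2}$. Multiplying the argument of the complex coordinate by an integer $a$ gives a norm-preserving map of degree $a$, and the degree determines the based homotopy class.

For every arc $j\to i$ within $I$, choose an open ball $D_{ij}\subseteq\R^{m_j}$ of radius one, with centre $p_{ij}$ and closure in $B_j$. For fixed $j$, choose these balls with pairwise disjoint closures. The map
\[
c_{ij}(\xi)=\begin{cases}\dfrac{\xi-p_{ij}}{1-\|\xi-p_{ij}\|},&\xi\in D_{ij},\\[2mm] \infty,&\text{otherwise},\end{cases}
\]
is a self-map of the sphere of degree one, so it is homotopic to the identity. Hence
\[
g_i(x)=h_i\big((c_{ij}(x_j))_{j\in G(i)\cap I}\big)
\]
defines a $G$-map homotopic to $h$, with $g(*)=*$. Put $B=\prod_{i\in I}B_i$, and let $V$ be the component of $*$ in the open set $B\cap g^{-1}(B)$. Then $V$ is $g$-small. The set
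\[
W=\prod_{j\in I}\Big(B_j\setminus\bigcup_iD_{ij}\Big)
\]
contains $*$, is connected because $m_j\geq2$, and satisfies $g(W)=\{*\}$. Thus $W\subseteq V$.

Let $x\in\Fix g$ and $S=\{i\in I\,|\,x_i\neq\infty\}$. Call an arc $j\to i$ \emph{active} if $x_j\in D_{ij}$. Every active arc starts in $S$, and at most one starts at each vertex. So there are at most $|S|$ active arcs. On the other hand, at least one active arc ends at each $i\in S$, since otherwise $x_i=h_i(*)=\infty$. Hence there are exactly $|S|$ active arcs, and they form disjoint cycles with vertex set $S$. In particular $x\in B$.

For an active arc $j\to i$ we now have $x_i=h_{ij}(c_{ij}(x_j))\neq\infty$, so $m_j\geq m_i$. Going round the cycle gives $m_j=m_i$. Therefore $\|c_{ij}(x_j)\|=\|x_i\|>1$.

Move all the coordinates $x_j$, $j\in S$, radially from the centres of their balls $D_{ij}$ out to the boundaries of these balls. No other arc becomes active. Along this path $\|g_i\|=\|c_{ij}(x_j)\|$ increases for $i\in S$, and $g_i=\infty$ for $i\notin S$. The path thus stays in $B\cap g^{-1}(B)$ and ends in $W$. We conclude that $x\in V$.
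\end{proof}

We now show that Theorem \ref{lower} is optimal in every $G$-homotopy class, on every family of choice sets to which it applies.

\begin{theorem}\label{sharp}
Assume that:
\begin{itemize}
\item[(a)] $n_i\geq2$ for each $i\in J$;
\item[(b)] $K$ is admissible for $G$.
\end{itemize}
Then there is a game $(X_i,K_i',P_i)_{i\in\Lambda}$, admissible for $G$ and with $K'$ $G$-homotopic to $K$, that has exactly $\mu(K)$ projected solutions. Each $P_i$ has open graph, and its values are open half-spaces or empty.
\end{theorem}
\begin{proof}
Put $f=f^K$ and $I=J\setminus J_2$. We construct a $G$-map $g$ homotopic to $f$ and take $K'=H^g$. All preferences will be empty or of the form \eqref{pref}, so they have open graph and satisfy (P). By Lemma \ref{deform} and Theorem \ref{lower}, it suffices to obtain at most $\mu(K)$ projected solutions.

For $i\notin J$ let $P_i\equiv\emptyset$. These players have $\tilde x_i=0$ at every projected solution. If $J_2$ or $I$ is empty, the corresponding part of the construction below is omitted.

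Identify $\partial X_i$ with $\R/\mathbb Z$ for $i\in J_2$, preserving orientation. Write the points of $M$ as $(\theta,x')\in M_{J_2}\times M_I$. A map from $M$ to the circle is determined up to homotopy by its action on $H_1$. Hence, for every $b\in M_{J_2}$, the map $(f_i)_{i\in J_2}$ is homotopic to
\[
(\theta,x')\mapsto \hat g(\theta)=A_2\theta+b .
\]
We take $g_i=\hat g_i$ for $i\in J_2$. This respects $G$, since $a_{ij}=0$ unless $j\to i$.

\emph{Case 1: $\lambda_2=0$.} The image of $\mathrm{Id}-A_2$ is a proper subtorus of $M_{J_2}$. Choose $b$ outside it, so that $\Fix\hat g=\emptyset$. Give the players in $J_2$ the preferences from Lemma \ref{realize} with $q=0$. For $i\in I$ let $g_i=f_i$ and $P_i\equiv\emptyset$. The constraints and preferences of the players in $J_2$ involve only their own variables, so the game has no projected solution.

\emph{Case 2: $\lambda_2\neq0$.} The kernel of $\mathrm{Id}-A_2$ on the torus $M_{J_2}$ has $|\lambda_2|$ elements. For $b=(\mathrm{Id}-A_2)\theta_\circ$, the set $\Theta=\Fix\hat g$ is the translate of this kernel by $\theta_\circ$. Avoiding countably many values for each coordinate of $\theta_\circ$, we make every coordinate of every point of $\Theta$ smooth.

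For $j\in J_2$, choose a circle map $c_j$ of degree one that vanishes near the finitely many $j$-th coordinates of points of $\Theta$. Put $c(\theta)=(c_j(\theta_j))_{j\in J_2}$. By continuity, the points $\theta\in\Theta$ have pairwise disjoint $\hat g$-small neighbourhoods $V_\theta$ on which $c=0$.

Apply Lemma \ref{normal} to the $G$-map $h=(f_i(0,\cdot))_{i\in I}$, and call the result $g'$. The matrices of $h$ are the $A_d$ with $d\geq3$. So Lemma \ref{numbers} gives
\[
L(g')=L(h)=\prod_{d\geq3}\lambda_d .
\]
For $i\in I$, regard $f_i$ as a map on $M_{G(i)\cap J}$. Extend the homotopy from $h_i$ to $g_i'$, given on the slice $\theta=0$, over this space. This deforms $f_i$ into a map $\tilde f_i$ of the same variables with $\tilde f_i(0,\cdot)=g'_i$. Define
\[
g_i(\theta,x')=\tilde f_i(c(\theta),x'),\qquad i\in I.
\]
Then $g$ is a $G$-map homotopic to $f$, and
\begin{equation}\label{decouple}
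g_i(\theta',\cdot)=g'_i\quad\text{for }i\in I\text{ and }\theta'\in\bigcup_{\theta\in\Theta}V_\theta .
\end{equation}

Give the players in $J_2$ the preferences from Lemma \ref{realize} for $\hat g$, and the players in $I$ those for $g'$. Let $\tilde x$ be a projected solution of the whole game. Its $J_2$-part is a projected solution of the game associated with $\hat g$. There are at most $|\lambda_2|$ of these, and they lie in $\bigcup_\theta V_\theta$. By \eqref{decouple}, the $I$-part of $\tilde x$ is then a projected solution of the game associated with $g'$. There is at most one of these, and there is none if $\lambda_d=0$ for some $d\geq3$. By \eqref{lambda}, the whole game has at most $\mu(K)$ projected solutions.
\end{proof}

\begin{remark}
For $J_1=\emptyset$, Theorems \ref{lower} and \ref{sharp} give an exact test. All admissible games with constraints $G$-homotopic to $K$ have a projected solution if and only if none of the determinants and permanents in \eqref{lambda} vanishes. The deformation in Theorem \ref{sharp} cannot be omitted: if $J=\Lambda$ and $K_i(x)=\{x_i\}$, then every point of $Z$ is a projected solution for all preferences satisfying (P). We do not claim that the preferences in Theorem \ref{sharp} can be chosen to come from objective functions.
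\end{remark}

\begin{thebibliography}{99}
\bibitem{aliprantis} C. D. Aliprantis, K. C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.
\bibitem{debreu} K. J. Arrow, G. Debreu, Existence of an equilibrium for a competitive economy, \emph{Econometrica} 22 (1954), 265--290.
\bibitem{aussel} D. Aussel, A. Sultana, V. Vetrivel, On the existence of projected solutions of quasi-variational inequalities and generalized Nash equilibrium problems, \emph{J. Optim. Theory Appl.} 170 (2016), 818--837.
\bibitem{brooks} R. B. S. Brooks, R. F. Brown, J. Pak, D. H. Taylor, Nielsen numbers of maps of tori, \emph{Proc. Amer. Math. Soc.} 52 (1975), 398--400.
\bibitem{bueno} O. Bueno, J. Cotrina, Existence of projected solutions for generalized Nash equilibrium problems, \emph{J. Optim. Theory Appl.} 191 (2021), 344--362.
\bibitem{calderon} C. Calder\'on, J. Cotrina, Remarks on projected solutions for generalized Nash games, arXiv:2307.13171 (2023).
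\bibitem{castellani} M. Castellani, M. Giuli, S. Latini, Projected solutions for finite-dimensional quasiequilibrium problems, \emph{Comput. Manag. Sci.} 20 (2023).
\bibitem{zuniga} J. Cotrina, J. Z\'u\~niga, Quasi-equilibrium problems with non-self constraint map, \emph{J. Global Optim.} 75 (2019), 177--197.
\bibitem{gale} D. Gale, A. Mas-Colell, An equilibrium existence theorem for a general model without ordered preferences, \emph{J. Math. Econom.} 2 (1975), 9--15.
\bibitem{GP} V. Guillemin, A. Pollack, \emph{Differential Topology}, Prentice-Hall, 1974.
\bibitem{jiang} B. Jiang, \emph{Lectures on Nielsen Fixed Point Theory}, Contemp. Math. 14, Amer. Math. Soc., 1983.
\bibitem{llibre} J. Llibre, V. F. Sirvent, On topological entropy, Lefschetz numbers and Lefschetz zeta functions, \emph{Topology Appl.} (2019).
\bibitem{robert} F. Robert, \emph{Discrete Iterations: A Metric Study}, Springer, 1986.
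\bibitem{shafer} W. Shafer, H. Sonnenschein, Equilibrium in abstract economies without ordered preferences, \emph{J. Math. Econom.} 2 (1975), 345--348.
\bibitem{SV} A. Sultana, S. Valecha, Projected solution for generalized Nash games with non-ordered preferences, arXiv:2305.07275 (2023).
\bibitem{yannelis} N. C. Yannelis, N. D. Prabhakar, Existence of maximal elements and equilibria in linear topological spaces, \emph{J. Math. Econom.} 12 (1983), 233--245.
\end{thebibliography}
\end{document}
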